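# Composite Adaptive Control Barrier Functions under White Measurement Noise: An Exact Law for the Closest Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite adaptive control barrier functions (CaCBFs) keep an uncertain system safe when the measured state derivative has a bounded error. White noise is unbounded, and forward invariance does not say how near the boundary the state comes. This paper studies the smallest barrier value $h_{\min}(T)$ on $[0,T]$ when the error is white noise of intensity $\sigma$. We assume one barrier, an exactly measured state, and a compact operating region. We prove three main results: (i) the loop is safe with probability one for every $\sigma$; (ii) if the safety regressor does not vanish on the boundary and the true parameter is interior to the projection set, then the loop is safe for every noise whose integral is continuous; and (iii) under additional rank and accessibility conditions, $h_{\min}(T)\ln T\to K_*/(\gamma\sigma)^2$ almost surely. Here $\gamma$ is the prediction-error gain, and $K_*$ is the value of a deterministic optimal control problem. We solve that problem for a scalar parameter and a monotone approach speed. For an integrator plant, removing the parameter projection replaces the logarithmic law by a power law with an explicit exponent.

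## 1 Introduction

A control barrier function $h$ turns the requirement $h(x)\ge0$ into a constraint on the input [2]. When the model contains unknown parameters, adaptive designs evaluate this constraint with an online estimate and account for the estimation error [3, 4]. Barrier-state methods pursue the same goal through an augmented plant [5].

Kamaldar [1] imposes the constraint at the current estimate with no robustness margin. Safety comes from the update law, which combines the gradient of a logarithmic barrier with a Lyapunov term and a prediction error, in the tradition of composite adaptation [6]. The prediction error uses a measurement of $\dot x$. It is shown in [1] that a bounded error in this measurement, however large, cannot make the state leave the safe set.

The error of a rate sensor is usually modeled as white noise, which has no amplitude bound. Such noise occasionally holds the estimate at an optimistic value while the state moves toward the boundary. We therefore ask: *does the CaCBF loop remain safe under white noise, and how close to the boundary does it come during a long mission?*

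Stochastic barrier methods mainly address noise in the plant. They give one-sided probability bounds through supermartingales [7, 8] or conditions for almost-sure invariance [9, 10]. Exact exit-time asymptotics are available for diffusions [11] and projected recursive algorithms [12] as the noise or step size tends to zero. In our problem the noise intensity is fixed, the drift is singular, and the noise reaches the state only through a projected estimate. The small parameter is instead the distance to the boundary. The closest approach is caused by the largest short burst of noise, as in the Erdős–Rényi law of large numbers [13].

Our contributions concern one barrier, an exactly measured state, and a compact operating region. We first prove almost-sure safety for every noise intensity (Theorem 1). If the safety regressor is nonzero on the boundary and the true parameter is interior to the projection set, we obtain a margin for every noise with continuous integral (Theorem 2). Under further rank and accessibility conditions, we identify the almost-sure limit of $h_{\min}(T)\ln T$ (Theorem 3). This is the main result, and we know of no earlier law of this kind for an adaptive safety filter. We compute its constant in scalar and certain isotropic cases (Theorem 4). Finally, we show on an integrator that the projection is responsible for the logarithmic rate (Theorem 5).

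Section 2 states the problem, and Section 3 introduces the control problem that defines the constant. Section 4 contains the closed-loop analysis. Section 5 treats the unprojected law, Section 6 gives examples, and Section 7 concludes.

**Notation.** Norms are Euclidean, $a_+=\max\{a,0\}$, and $L_fh=\nabla h^{\mathrm T}f$. Regressors are column vectors. Distances between paths are uniform distances. The *energy* of a path $\omega=\int_0^{\cdot}w\,ds$ is $\frac12\int\|w\|^2ds$, and paths not of this form have infinite energy.

## 2 Problem Formulation

Consider the plant
$$\dot x=f(x)+F(x)\theta_*+G(x)u,\qquad x\in\mathbb R^n,\quad\theta_*\in\mathbb R^p,\tag{1}$$
where $f,F,G$ are $C^1$ and $\theta_*$ is constant and unknown. Let $h$ and $V\ge0$ be $C^2$ functions, and let the safe set be $\{h\ge0\}$. Define
$$\psi=F^{\mathrm T}\nabla h,\qquad\phi=F^{\mathrm T}\nabla V,\qquad\Theta=\{\vartheta:\|\vartheta\|\le\theta_{\max}\},\qquad\tilde\theta=\hat\theta-\theta_*.$$
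With gains $\Gamma\succ0$ and $\gamma,\kappa>0$, the update law of [1] is
$$\dot{\hat\theta}=\mathcal P_\Theta\Big(\Gamma\Big[\kappa\phi-\frac{\psi}{h(1+h)}+\gamma F^{\mathrm T}e_{\rm m}\Big],\hat\theta\Big).\tag{2}$$
On the boundary of $\Theta$, the operator $\mathcal P_\Theta$ removes outward motion by subtracting a multiple of $\Gamma\hat\theta$. If the measured derivative is $\dot x+\dot N$, then the prediction error is $e_{\rm m}=-F\tilde\theta+\dot N$.

The input is $u=k(x,\hat\theta)$, where $k$ is locally Lipschitz. Put $f_{\rm cl}=f+F\theta_*+Gk$, and collect the nonsingular terms of (2) in $g=\kappa\phi+\psi/(1+h)-\gamma F^{\mathrm T}F\tilde\theta$. The closed loop is
$$\dot x=f_{\rm cl}(x,\hat\theta),\qquad d\hat\theta=\Gamma\Big(g-\frac\psi h\Big)dt+\gamma\Gamma F^{\mathrm T}dN-\Gamma\hat\theta\,dL,\qquad\hat\theta\in\Theta,\tag{3}$$
where $L$ is continuous, nondecreasing, and increases only when $\|\hat\theta\|=\theta_{\max}$.

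For Lipschitz $N$, (3) is the bounded-noise model of [1]. Since $F(x(t))$ is locally Lipschitz in $t$, (3) makes sense as a Riemann–Stieltjes equation for every continuous $N$. *White noise* is the case $N=\sigma W$, where $\sigma>0$ and $W$ is a standard Brownian motion in $\mathbb R^n$. The Riemann–Stieltjes and Itô integrals then agree.

We make the following assumptions.

- **(A1)** $\theta_*\in\Theta$.
- **(A2)** There is a compact set $\mathcal D\subset\{h\ge0\}$ such that, for every continuous $\Theta$-valued signal $\vartheta$, solutions of $\dot x=f_{\rm cl}(x,\vartheta(t))$ that start in $\mathcal D$ stay there as long as $h>0$.
- **(A3)** There is $c_\alpha\ge0$ such that $L_fh+\psi^{\mathrm T}\vartheta+L_Gh\,k(x,\vartheta)\ge-c_\alpha h$ on $\mathcal D\times\Theta$.

Assumption (A3) follows from the safety constraint in the quadratic program of [1]. Assumption (A2) says that the state can leave the operating region only through the safety boundary.

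Write $\mathcal D_+=\mathcal D\cap\{h>0\}$ and $\mathcal D_0=\mathcal D\cap\{h=0\}$. We take $\mathcal D_0$ to be nonempty and the initial condition to lie in $\mathcal D_+\times\Theta$. By (A3), the true rate of change of $h$ satisfies
$$v(x,\vartheta):=\nabla h(x)^{\mathrm T}f_{\rm cl}(x,\vartheta)\ge-c_\alpha h(x)-\psi(x)^{\mathrm T}(\vartheta-\theta_*).\tag{4}$$
The quantities of interest are
$$h_{\min}(T)=\min_{0\le t\le T}h(x(t)),\qquad\tau_\varepsilon=\inf\{t\ge0:h(x(t))\le\varepsilon\}.$$

We use two classical results.

**Reflection in a convex set** (Tanaka [15]). For each continuous $Y$ with $Y(0)\in\Theta$, there is a unique continuous $\Theta$-valued path $\vartheta=Y-\int\Gamma\vartheta\,dL$, with $L$ as in (3). The map $\mathcal S:Y\mapsto\vartheta$ is continuous on compact time intervals. Stochastic differential equations with this reflection and Lipschitz coefficients have unique strong solutions. These statements apply because the reflection is normal in the coordinates $\Gamma^{-1/2}\vartheta$. By localization, (3) with white noise defines a strong Markov process up to time $\lim_{\varepsilon\downarrow0}\tau_\varepsilon$.

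**Schilder's theorem** [16, Theorem 5.2.3]. Let $A$ be a set of continuous paths on $[0,S]$ starting at zero, and let $\mathcal E(A)$ be the infimum of their energies. As $a\downarrow0$, the upper limit of $a\ln\mathbb P(\sqrt a\,W\in A)$ is at most $-\mathcal E(A)$ if $A$ is closed. The lower limit is at least $-\mathcal E(A)$ if $A$ is open.

## 3 The Boundary-Layer Problem

To examine a passage at height $\varepsilon$ near a time $t_0$, define
$$r(s)=\frac{h(x(t_0+\varepsilon s))}{\varepsilon},\qquad\vartheta(s)=\hat\theta(t_0+\varepsilon s),\qquad\omega(s)=\gamma\big(N(t_0+\varepsilon s)-N(t_0)\big).\tag{5}$$
We call $\omega$ the *rescaled noise*. On this time scale the state stays near one point $\xi\in\mathcal D_0$, and $g$ is negligible. The singular term survives because $dt/h=ds/r$. This suggests the *boundary-layer system*
$$\dot r=v(\xi,\vartheta),\qquad d\vartheta=\Gamma\Big(F(\xi)^{\mathrm T}w-\frac{\psi(\xi)}r\Big)ds-\Gamma\vartheta\,dL,\qquad r>0,\quad\vartheta\in\Theta,\tag{6}$$
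in which $w=\dot\omega$ acts as a control. Lemma 1 below justifies this limit.

**Definition 1.** For $R>1$, let $K_R(\xi)$ be the infimum of $\frac12\int\|w\|^2ds$ over solutions of (6) that go from $r=R$ to $r=1$. The duration and the initial value of $\vartheta$ are free. This infimum is nondecreasing in $R$, and we set
$$K(\xi)=\lim_{R\to\infty}K_R(\xi),\qquad K_*=\inf_{\xi\in\mathcal D_0}K(\xi).$$

The function $K$ does not involve $\gamma$, $\sigma$, or $\kappa$. Multiplying both $r$ and time by $\varrho>0$ maps solutions of (6) to solutions and divides the energy by $\varrho$.

**Definition 2.** A point $\xi\in\mathcal D_0$ is *exposed* if $v(\xi,\vartheta)<0$ for some $\vartheta\in\Theta$. It is *accessible* if every $x\in\mathcal D_+$ can be steered into every neighborhood of $\xi$, within $\mathcal D_+$, by some continuous $\Theta$-valued signal in $\dot x=f_{\rm cl}(x,\vartheta(t))$.

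The value $K(\xi)$ is finite exactly when $\xi$ is exposed. At other points $r$ cannot decrease. At an exposed point, $w=\nabla h(\xi)/r$ holds $\vartheta$ constant and uses energy at most $\|\nabla h(\xi)\|^2/(2|v(\xi,\vartheta)|)$.

## 4 Closed-Loop Analysis

We begin by applying the supermartingale method [7] to the composite energy of [1],
$$V_{\rm c}=-\ln\frac h{1+h}+\kappa V+\tfrac12\tilde\theta^{\mathrm T}\Gamma^{-1}\tilde\theta.$$

**Theorem 1.** *Assume (A1)–(A3), let $N=\sigma W$, and put $\beta=2/(\gamma\sigma^2)$. There is $c_0\ge0$ such that, for all $T,\varepsilon>0$,*
$$\mathbb P(\tau_\varepsilon\le T)\le\big(\varepsilon\,e^{V_{\rm c}(0)+c_0T}\big)^\beta.\tag{7}$$
*In particular, with probability one the solution exists and satisfies $h(x(t))>0$ for all $t\ge0$.*

*Proof.* In Itô's formula for $V_{\rm c}$, the terms containing $\psi^{\mathrm T}\tilde\theta$ and $\phi^{\mathrm T}\tilde\theta$ cancel. The reflection contributes $-\tilde\theta^{\mathrm T}\hat\theta\,dL\le0$. By (A3),
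$$dV_{\rm c}\le\big(c_0-\gamma\|F\tilde\theta\|^2\big)dt+\gamma\sigma(F\tilde\theta)^{\mathrm T}dW,$$
where $c_0$ is the maximum over $\mathcal D\times\Theta$ of
$$c_\alpha+\kappa\big(L_fV+\phi^{\mathrm T}\vartheta+L_GV\,k\big)_++\tfrac12\gamma^2\sigma^2\operatorname{tr}(F\Gamma F^{\mathrm T}).$$
Let $M=\beta\gamma\sigma\int(F\tilde\theta)^{\mathrm T}dW$. The choice of $\beta$ gives
$$\beta\big(V_{\rm c}(t)-V_{\rm c}(0)-c_0t\big)\le M_t-\tfrac12\langle M\rangle_t.$$
The exponential of the right side, stopped at $\tau_\varepsilon$, is a nonnegative supermartingale starting at one. Since $V_{\rm c}(\tau_\varepsilon)\ge-\ln\varepsilon$, the maximal inequality yields (7). Letting $\varepsilon\downarrow0$ proves the last statement. ∎

The bound (7) allows $h_{\min}(T)$ to decay exponentially. This does happen if $\psi\equiv0$ and (A3) holds with equality and $c_\alpha>0$. To obtain more, we require that some estimate can push the state away from each boundary point.

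- **(A4)** $\|\theta_*\|<\theta_{\max}$, and $\psi(\xi)\ne0$ for all $\xi\in\mathcal D_0$.

The next result is deterministic. Its proof compares $\hat\theta$ with a moving point instead of $\theta_*$, a device familiar from online learning [14]. Here the point moves with the noise.

**Theorem 2.** *Assume (A1)–(A4). There are $\eta,c>0$, independent of $N$ and of the initial condition, with the following property. Let $N$ be continuous, and let a solution of (3) be defined on $[t_0,t_1]$, where $t_1-t_0\le1$. If $\|N(t)-N(t_0)\|\le\eta$ on this interval, then*
$$h(x(t_1))\ge c\,\big(h(x(t_0))+t_1-t_0\big).\tag{8}$$
*Consequently, for every continuous $N$, every solution keeps $h$ bounded away from zero on bounded time intervals. Moreover, every solution of (6) on an interval $[s_0,s_1]$ of any length satisfies*
$$\int_{s_0}^{s_1}\|w\|\,ds\le\gamma\eta\quad\Longrightarrow\quad r(s_1)\ge c\,\big(r(s_0)+s_1-s_0\big).\tag{9}$$

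*Proof.* Choose $h_0,\underline\psi>0$ such that $\|\psi\|\ge\underline\psi$ on $\mathcal D\cap\{h\le h_0\}$. Define
$$d=\frac{\theta_{\max}-\|\theta_*\|}{2\max_{\mathcal D}\|\psi\|},\qquad Z(t)=\gamma\Gamma\int_{t_0}^tF(x)^{\mathrm T}dN.$$
Let $C_F$ be the sum of uniform bounds on $\|F(x(t))\|$ and $\|\frac d{dt}F(x(t))\|$. Integration by parts gives $\|Z\|\le\gamma\|\Gamma\|C_F\eta$. Fix $\eta$ so that this bound equals $d\underline\psi/2$. Then
$$\theta_{\rm c}(t):=\theta_*-d\,\psi(x(t))+Z(t)\in\Theta.$$

The noise cancels in $\zeta=\hat\theta-\theta_{\rm c}$, so $\zeta$ is continuous and of bounded variation. Set $E=-\ln h+\frac12\zeta^{\mathrm T}\Gamma^{-1}\zeta$. The reflection contributes $-\zeta^{\mathrm T}\hat\theta\,dL\le0$ to $dE$, and both $g$ and $\frac d{dt}\psi(x(t))$ are bounded. Hence (4) gives, for a constant $C_1$,
$$dE\le\Big(C_1+\frac{\psi^{\mathrm T}(\tilde\theta-\zeta)}h\Big)dt=\Big(C_1+\frac{\psi^{\mathrm T}Z-d\|\psi\|^2}h\Big)dt.$$
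When $h\le h_0$, the numerator is at most $-c_1$, where $c_1=d\underline\psi^2/2$. When $h>h_0$, the fraction is bounded. Thus $dE\le(C_2-c_1/h)\,dt$ for some $C_2\ge0$.

Let $H=e^{-E}$ and $D=2\theta_{\max}^2\|\Gamma^{-1}\|$. Then $e^{-D}h\le H\le h$, and therefore
$$dH\ge\big(c_1e^{-D}-C_2H\big)dt.$$
Integration over an interval of length at most one proves (8) with $c=e^{-C_2-D}\min\{1,c_1\}$. The second statement follows from uniform continuity of $N$ on bounded intervals.

For (6), use the same argument with $Z=\Gamma F(\xi)^{\mathrm T}\int_{s_0}^sw$ and with $r$ in place of $h$. Now $C_1=C_2=0$, because $\psi$ is constant, $g$ is absent, and $h(\xi)=0$ in (4). This proves (9) without a restriction on the length. ∎

For a bounded error $\|\dot N\|\le\bar w$, (8) gives $h\ge c\min\{h(x(0)),1,\eta/\bar w\}$ for all time. For white noise, it improves the power of $\varepsilon$ in (7) to an exponential.

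**Corollary 1.** *Assume (A1)–(A4), and let $N=\sigma W$. For $0<\varepsilon\le c\min\{1,h(x(0))\}$,*
$$\mathbb P\big(h_{\min}(T)<\varepsilon\big)\le2n\Big(1+\frac{cT}\varepsilon\Big)\exp\Big(-\frac{c\,\eta^2}{16n\sigma^2\varepsilon}\Big).$$

*Proof.* If $h(x(t))<\varepsilon$, then the noise hypothesis of Theorem 2 fails on $[(t-\varepsilon/c)_+,t]$. Hence, on one of the intervals $[i\varepsilon/c,(i+2)\varepsilon/c]$ with $0\le i\le cT/\varepsilon$, some coordinate of $W$ moves more than $\eta/(2\sigma\sqrt n)$ from its starting value. Apply the scalar bound $\mathbb P(\sup_{[0,\tau]}|W_1|>a)\le2e^{-a^2/(2\tau)}$. ∎

The next lemma connects the closed loop to the boundary-layer system.

**Lemma 1.** *Assume (A1)–(A3). Let $\varepsilon_j\to0$, and let $(r_j,\vartheta_j,\omega_j)$ be rescalings (5) of solutions of (3), defined on $[0,S]$, with $r_j\ge1$. Suppose that the initial states tend to $\xi$, that $(r_j(0),\vartheta_j(0))$ converges, and that $\omega_j\to\int_0^\cdot w$ uniformly with $w\in L^2$. Then $(r_j,\vartheta_j)$ converges uniformly to the unique solution of (6) with the limiting data.*

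*Proof.* Let $x_j(s)$ denote the state in rescaled time. It has Lipschitz constant $O(\varepsilon_j)$ and tends uniformly to $\xi$. Since $\dot r_j=v(x_j,\vartheta_j)$ is bounded, every subsequence has a further subsequence along which $r_j\to r\ge1$ uniformly. We have $\vartheta_j=\mathcal S(Y_j)$, where
$$Y_j(s)=\vartheta_j(0)+\Gamma\int_0^s\Big(\varepsilon_jg-\frac{\psi(x_j)}{r_j}\Big)ds'+\Gamma\int_0^sF(x_j)^{\mathrm T}d\omega_j.$$
Integration by parts shows that the last integral is $F(\xi)^{\mathrm T}\omega_j+o(1)$ uniformly. Thus $Y_j$ converges. By continuity of $\mathcal S$, so does $\vartheta_j$, and the limit solves (6).

For two solutions of (6), convexity of $\Theta$ gives $(\vartheta-\vartheta')^{\mathrm T}(\vartheta\,dL-\vartheta'dL')\ge0$. Gronwall's inequality applied to $|r-r'|^2+(\vartheta-\vartheta')^{\mathrm T}\Gamma^{-1}(\vartheta-\vartheta')$ proves uniqueness. The whole sequence therefore converges. ∎

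To show that close approaches do occur, we require that the noise can move the estimate and that the estimate can move the state.

- **(A5)** $F$ has full column rank on $\mathcal D$, and every exposed point is accessible.

**Theorem 3.** *Assume (A1)–(A4), and let $N=\sigma W$. Then the following statements hold.*

1. *$K_*>0$, and $\liminf_{T\to\infty}h_{\min}(T)\ln T\ge K_*/(\gamma\sigma)^2$ almost surely.*
2. *If (A5) also holds, then*
$$\lim_{T\to\infty}h_{\min}(T)\,\ln T=\frac{K_*}{\gamma^2\sigma^2}\qquad\text{almost surely.}\tag{10}$$
*The limit is finite exactly when an exposed point exists.*

*Proof of 1.* Consider a solution of (6) on $[0,S]$ from $R>1/c$ to $1$. The conclusion of (9) fails on $[(S-2/c)_+,S]$, so $\int\|w\|>\gamma\eta$ there. The Cauchy–Schwarz inequality gives $K_*\ge c\gamma^2\eta^2/4>0$.

Fix $0<\ell<K_*$. We claim that there is an integer $j$ such that, for $\varepsilon\le1/j$, no solution of (3) has a window $[t-j\varepsilon,t]$ with both of the following properties:

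- $h\ge\varepsilon$ on the window, and $h(x(t))=\varepsilon$;
- the rescaled noise on the window is within $1/j$ of a path of energy at most $\ell$.

Suppose instead that such a window exists for every $j$, and rescale it to $[-j,0]$. Along a subsequence, the terminal states converge to some $\xi\in\mathcal D_0$. The derivatives of the approximating paths, extended by zero, converge weakly in $L^2(-\infty,0)$ to some $w$ with $\frac12\int\|w\|^2\le\ell$. The increments of the rescaled noise then converge locally uniformly to those of $\int w$.

Lemma 1 and a diagonal argument give a solution of (6) on $(-\infty,0]$ with $r\ge1$ and $r(0)=1$. For every fixed $S$, we have $\int_{s-S}^s\|w\|\to0$ as $s\to-\infty$. By (9), $\liminf_{s\to-\infty}r(s)\ge cS$, so $r(s)\to\infty$. Hence $K(\xi)\le\ell$, a contradiction. This proves the claim.

Now suppose that $j\varepsilon\le\tau_\varepsilon\le T$. The window ending at $\tau_\varepsilon$ lies in one of the intervals $[i\varepsilon,(i+j+1)\varepsilon]$ with $0\le i\le T/\varepsilon$. By the claim, the rescaled noise on that interval has distance at least $1/(2j)$ from all paths of energy at most $\ell$. It has the law of $\gamma\sigma\sqrt\varepsilon\,W$ on $[0,j+1]$. Schilder's theorem gives
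$$\mathbb P(j\varepsilon\le\tau_\varepsilon\le T)\le\Big(1+\frac T\varepsilon\Big)\exp\Big(-\frac{\ell+o(1)}{\gamma^2\sigma^2\varepsilon}\Big)$$
as $\varepsilon\downarrow0$, uniformly in $T$. Since $\dot h$ is bounded, $\tau_\varepsilon\ge j\varepsilon$ for all small $\varepsilon$.

Take $0<\ell'<\ell$, $T_i=e^i$, and $\varepsilon_i=\ell'/(\gamma^2\sigma^2i)$. The probabilities are summable, so almost surely $h_{\min}(T_i)>\varepsilon_i$ for all large $i$. Monotonicity of $h_{\min}$ and the limit $\ell'\uparrow K_*$ prove statement 1.

*Proof of 2.* If no point is exposed, then $K_*=\infty$ and statement 1 applies. Otherwise, fix an exposed point $\xi$ and a number $\ell>K(\xi)$. Choose $\theta^\circ\in\Theta$ and $a>0$ with $v(\xi,\theta^\circ)=-2a$, and put $C=\max_{\mathcal D}\|\nabla h\|^2/a$.

We show that, for arbitrarily large $R$, there are $t_*,\pi_*>0$ such that
$$\mathbb P(\tau_\varepsilon\le t_*)\ge\pi_*\exp\Big(-\frac{\ell+C/R}{\gamma^2\sigma^2\varepsilon}\Big)\tag{11}$$
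for all small $\varepsilon$, uniformly over initial conditions in $\mathcal D_+\times\Theta$.

*Step 1: a nearly optimal path from $\theta^\circ$.* Fix $\ell_1\in(K(\xi),\ell)$. For large $R'$, take a solution of (6) from some $(R',\vartheta_0)$ to $r=1$ with energy at most $\ell_1$.

Precede it by a linear motion of $\vartheta$ from $\theta^\circ$ to $\vartheta_0$ of duration $R'/(2\max|v|)$, with $r$ obtained by integrating backward. On this piece $r\ge R'/2$. It is produced by the control
$$w=F(F^{\mathrm T}F)^{-1}\big(\Gamma^{-1}\dot\vartheta+\psi/r\big)=O(1/R'),$$
so it adds energy $O(1/R')$. Finally, scale $r$ and time by a factor slightly below one. We obtain a solution on some interval $[0,S]$ that starts at $(R,\theta^\circ)$ with $R\ge R'/4$, ends with $r<1$, and has a control $w$ of energy less than $\ell$.

*Step 2: the final descent.* By Lemma 1, there is $\delta>0$ such that the following holds for small $\varepsilon$. Suppose that
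$$h(x)=R\varepsilon,\qquad\|x-\xi\|\le\delta,\qquad\|\hat\theta-\theta^\circ\|\le\delta,\tag{12}$$
and that the subsequent rescaled noise is within $\delta$ of $\int_0^\cdot w$ on $[0,S]$. Then $h$ reaches $\varepsilon$ within time $S\varepsilon$. Indeed, a sequence of exceptions with $\delta,\varepsilon\to0$ would force $r\ge1$ along the path of Step 1.

By Schilder's theorem, this noise event has probability at least $\exp(-\ell/(\gamma^2\sigma^2\varepsilon))$ for small $\varepsilon$.

*Step 3: arrival at (12).* Let $U$ be the closed ball of radius $\delta$ about $\xi$. Decrease $\delta$ so that, on $U$, $F$ has full column rank, $h>-1/2$, and $v(x,\vartheta)\le-a$ whenever $\|\vartheta-\theta^\circ\|\le\delta$. Choose $t_2>0$ with $t_2\max_{U\times\Theta}\|f_{\rm cl}\|\le\delta/2$, and let
$$U'=\{x:\|x-\xi\|<\delta/2,\ h(x)<at_2\}.$$

Fix an initial condition with $h\ge c$, where $c$ is the constant of Theorem 2. Accessibility gives a signal $\bar\vartheta$ whose trajectory $\bar x$ stays in $\mathcal D_+$ and reaches $U'$ at a time $t_1>0$. After a small change in $L^1$, we may take $\bar\vartheta$ Lipschitz, with $\bar\vartheta(0)=\hat\theta(0)$ and $\bar\vartheta(t_1)=\theta^\circ$. Continue with $\bar\vartheta=\theta^\circ$ until $t_1+t_2$. During this last interval $\bar x$ stays in $U$.

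Call (3) with the term $\psi/h$ deleted the *regular system*. By the rank condition, $(\bar x,\bar\vartheta)$ solves the regular system with $L=0$ and $N=\sigma\bar W$ for some Lipschitz path $\bar W$ starting at zero.

Solutions of the regular system with nearby initial data and driver $\sigma\widetilde W$, where $\widetilde W$ is near $\bar W$, stay near $(\bar x,\bar\vartheta)$ while their states lie in $\mathcal D$. This follows by the compactness and Gronwall argument of Lemma 1, because integration by parts gives
$$\int F(x)^{\mathrm T}d\widetilde W=\int F(x)^{\mathrm T}\dot{\bar W}\,dt+O\big(\sup\|\widetilde W-\bar W\|\big).$$

Return to (3), and define
$$\tau=\min\{\tau_{R\varepsilon},t_1+t_2\},\qquad b=\frac{\nabla h(x)}{\gamma\sigma h(x)}\mathbf 1_{\{t\le\tau\}},\qquad\widetilde W=W-\int b\,dt.$$
The process $b$ is bounded. By Girsanov's theorem, $\widetilde W$ is a Brownian motion under the measure $\mathbb Q$ given by
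$$\frac{d\mathbb Q}{d\mathbb P}=\exp\Big(\int b^{\mathrm T}d\widetilde W+\frac12\int\|b\|^2dt\Big).$$
Since $\psi=F^{\mathrm T}\nabla h$, the closed loop solves the regular system with driver $\sigma\widetilde W$ until time $\tau$.

Let $A$ be the event that $\widetilde W$ stays in a sufficiently thin tube about $\bar W$ on $[0,t_1+t_2]$. Its probability $\pi_1=\mathbb Q(A)>0$ does not depend on $\varepsilon$. On $A$, for small $\varepsilon$, the barrier has a fixed positive lower bound until $t_1$, and $x(t_1)\in U'$. Afterward $x\in U$ and $\dot h\le-a$. Thus (12) holds at time $\tau$, and
$$\int\|b\|^2dt\le\Lambda:=C'+\frac C{\gamma^2\sigma^2R\varepsilon}\qquad\text{on }A,$$
where $C'$ is independent of $\varepsilon$. The exponential $\exp(\int b^{\mathrm T}d\widetilde W-\frac12\int\|b\|^2dt)$ has $\mathbb Q$-mean one. The Cauchy–Schwarz inequality therefore gives
$$\pi_1^2\le\mathbb P(A)\,\mathbb E_{\mathbb Q}\Big[\mathbf 1_A\frac{d\mathbb Q}{d\mathbb P}\Big]\le\mathbb P(A)\,e^\Lambda.$$

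The same tube works for a neighborhood of the chosen initial condition. A finite cover gives uniform constants on the compact set $(\mathcal D\cap\{h\ge c\})\times\Theta$.

*Step 4: repetition.* By Theorem 2, from any initial condition the loop lies in this compact set at time one with probability at least $\mathbb P(\sigma\sup_{[0,1]}\|W\|\le\eta)>0$. Steps 2 and 3 and the strong Markov property now prove (11).

Let $\pi_\varepsilon$ denote the right side of (11). Then $\mathbb P(\tau_\varepsilon>T)\le\exp(-\pi_\varepsilon\lfloor T/t_*\rfloor)$. This is summable along $T_i=e^i$ and $\varepsilon_i=\ell'/(\gamma^2\sigma^2i)$ whenever $\ell'>\ell+C/R$. The Borel–Cantelli lemma and monotonicity give
$$\limsup_{T\to\infty}h_{\min}(T)\ln T\le\frac{\ell'}{\gamma^2\sigma^2}\qquad\text{almost surely.}$$
By the choice of $\xi$, $\ell$, and $R$, we can take $\ell'$ arbitrarily close to $K_*$. Together with statement 1, this proves (10). ∎

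**Remark 1.** The proof shows that the order $1/\ln T$ needs only (A1)–(A4), the rank condition, and one accessible exposed point. In that case the state never touches the boundary, yet $\inf_th(x(t))=0$ almost surely. The asymptotic margin in (10) is halved when the horizon is squared, and divided by four when $\gamma$ is doubled.

We next compute $K$. At a point $\xi\in\mathcal D_0$, write
$$\psi_0=\frac{\psi(\xi)}{\|\psi(\xi)\|},\qquad z=\psi_0^{\mathrm T}(\vartheta-\theta_*),\qquad\Delta=\theta_{\max}-\psi_0^{\mathrm T}\theta_*.$$
Thus $z$ measures how optimistic the estimate is, and $\Delta$ is the largest value that the projection allows.

**Theorem 4.** *Assume (A1)–(A4), and let $\xi$ be exposed. Suppose that the following conditions hold.*

- *(a) $\Gamma=\Gamma_0I$ and $F(\xi)^{\mathrm T}F(\xi)=\mu^2I$, and either $p=1$ or $\psi_0^{\mathrm T}\theta_*\ge0$.*
- *(b) $v(\xi,\vartheta)=-\|\psi(\xi)\|\,\nu(z)$ for a nondecreasing function $\nu$.*

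*Let $y$ be the solution on $[0,\Delta]$ of*
$$y'=\frac2{\Gamma_0}\Big(1-\sqrt{1-\nu(z)_+\,y}\Big),\qquad y(\Delta)=\frac1{\nu(\Delta)}.\tag{13}$$
*Then, with $B=\Gamma_0^{-1}\int_0^\Delta\nu_+\,dz$,*
$$K(\xi)=\frac{\|\psi(\xi)\|}{2\mu^2}\,y(0),\qquad\frac{e^{-2B}}{\nu(\Delta)}\le y(0)\le\frac{e^{-B}}{\nu(\Delta)}.\tag{14}$$

Condition (a) is automatic for a scalar parameter. Condition (b) holds with $\nu(z)=z$ if the safety constraint is active at $\xi$ for every estimate.

*Proof.* The function $\nu$ is continuous, $\nu(\Delta)>0$, and (4) gives $\nu(z)\le z$. Replace the radicand in (13) by its positive part. The right side is then continuous and nondecreasing in $y$, so the backward solution exists and is unique. It is positive and nondecreasing, so $\nu_+y\le1$ and the replacement has no effect.

The inequalities $a/2\le1-\sqrt{1-a}\le a$ on $[0,1]$ give $\nu_+/\Gamma_0\le y'/y\le2\nu_+/\Gamma_0$. Integration yields the bounds in (14). Since $y'(0)=0$, setting $y(z)=y(0)$ for $z<0$ gives a $C^1$ extension.

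Put $P=\|\psi(\xi)\|$ and $m=\Gamma_0y'/2$, so that $\nu_+y=2m-m^2$. Define
$$\Phi=\frac{P\,y(z)}{2\mu^2r},\qquad w_*=\frac{P\,m(z)}{\mu^2r}F(\xi)\psi_0.$$
The reflection cannot increase $\Phi$. Indeed, $y'(z)>0$ requires $z>0$, and then (a) gives $\psi_0^{\mathrm T}\vartheta\ge0$ on the boundary of $\Theta$. Hence, along (6),
$$d\Phi\le\Big(\frac{P^2(\nu_+y-2m)}{2\mu^2r^2}+w_*^{\mathrm T}w\Big)ds=\Big(w_*^{\mathrm T}w-\tfrac12\|w_*\|^2\Big)ds\le\tfrac12\|w\|^2ds.\tag{15}$$
It follows that
$$K_R(\xi)\ge\frac P{2\mu^2}\Big(y(0)-\frac{y(\Delta)}R\Big).\tag{16}$$

To attain this bound, keep $\vartheta$ parallel to $\psi_0$ and take $w=w_*$ and $L=0$. Then
$$\dot r=-P\nu,\qquad\dot z=-\frac{\Gamma_0P}r\sqrt{1-\nu_+y}.$$
Let $z_0=\max\{z:\nu(z)\le0\}\in[0,\Delta)$. Since $y'(\Delta)>0$, the radicand is at least a positive multiple of $\Delta-z$ on $[z_0,\Delta]$. Therefore the curve
$$r(z)=\exp\int_{z_0}^z\frac{\nu\,dz'}{\Gamma_0\sqrt{1-\nu y}}$$
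is bounded and is traversed from $z=\Delta$ to $z=z_0$ in finite time.

For $R\ge r(\Delta)$, first hold $z=\Delta$ until $r$ falls from $R$ to $r(\Delta)$, and then follow this curve. Equality holds in (15) on both pieces, and $y(z_0)=y(0)$. Thus (16) is an equality for large $R$. Letting $R\to\infty$ proves (14). ∎

**Remark 2.** For $\nu(z)=z$, (14) reads
$$\frac{\|\psi\|}{2\mu^2\Delta}\,e^{-\Delta^2/\Gamma_0}\le K(\xi)\le\frac{\|\psi\|}{2\mu^2\Delta}\,e^{-\Delta^2/(2\Gamma_0)}.$$
Raising $\Gamma_0$ beyond $\Delta^2$ therefore improves $K(\xi)$ by at most a factor $e$. A generous value of $\theta_{\max}$ does not affect invariance, but it makes $K(\xi)$ exponentially small in $\Delta^2/\Gamma_0$.

## 5 Comparison with the Unprojected Law

In [1], the projection serves to keep the estimate bounded. We now show that it also determines the rate of closest approach. Consider the scalar loop
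$$\dot x=u+\theta_*,\qquad h=1+x,\qquad V=x^2,\qquad u=-\hat\theta-\lambda x,\qquad\lambda>0.\tag{17}$$

**Theorem 5.** *Consider (17) with $N=\sigma W$ and $x(0)>-1$.*

1. *With the projection, if $|\theta_*|<\theta_{\max}$ and $\theta_{\max}-\theta_*>\lambda$, then $h_{\min}(T)\ln T$ converges almost surely to a finite positive constant.*
2. *Without the projection, the loop is almost surely safe, and*
$$\lim_{T\to\infty}\frac{\ln h_{\min}(T)}{\ln T}=-\frac1{\beta_1}\quad\text{almost surely},\qquad\beta_1=\frac2{\gamma\sigma^2}\Big(1+\frac\lambda{\gamma\Gamma}\Big).$$

*Proof.* For statement 1, take $\mathcal D=[-1,x_{\max}]$ with $x_{\max}>\max\{x(0),2\theta_{\max}/\lambda\}$, and take $c_\alpha=\lambda$. The constant signal $\vartheta=\theta_{\max}$ drives the state to $-1$ with nonzero speed. Thus (A1)–(A5) hold, the boundary point is exposed, and Theorem 3 applies.

For statement 2, let $q=\dot x$. The loop is the Langevin equation
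$$dx=q\,dt,\qquad dq=-\Gamma\,\mathcal U'(x)\,dt-(\lambda+\gamma\Gamma)q\,dt-\gamma\sigma\Gamma\,dW,\tag{18}$$
where $\mathcal U=-\ln\frac h{1+h}+(\kappa+\gamma\lambda/2)x^2$. The function $\mathcal H=q^2/(2\Gamma)+\mathcal U$ has compact sublevel sets in $(-1,\infty)\times\mathbb R$. By Itô's formula,
$$\exp\big(\beta_1(\mathcal H-\gamma^2\sigma^2\Gamma t/2)\big)\tag{19}$$
is a local martingale, so the solution is global and safe. The probability measure $\Pi$ with density proportional to $e^{-\beta_1\mathcal H}$ solves the stationary Fokker–Planck equation. Since the diffusion is well posed and nonexplosive, $\Pi$ is invariant [17, Theorem 4.9.17].

*Mixing.* We use the standard cross-term Lyapunov function for Langevin dynamics [18, 19]. The difference $x\mathcal U'-\mathcal U$ is bounded below, and $\mathcal U$ dominates a positive multiple of $x^2$. Hence, for small $\delta>0$, the function $\mathcal W=1+\mathcal H+\delta xq$ is comparable to $1+\mathcal H$ and satisfies $\mathcal L\mathcal W\le C_3-c_3\mathcal W$, where $\mathcal L$ is the generator and $c_3>0$.

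The diffusion has continuous transition densities by Hörmander's condition. It reaches every open set with positive probability at each positive time, since any smooth path in $(-1,\infty)$ can be produced by a control in place of $\dot W$. Under these three conditions, Harris' theorem [18, Section 2] gives
$$\|P_t((x,q),\cdot)-\Pi\|_{\rm TV}\le C_4\mathcal W(x,q)e^{-c_4t},\qquad c_4>0,\tag{20}$$
where $P_t$ is the transition kernel. The asserted limit is invariant under time shifts. By (20), it suffices to prove it for the stationary process.

*One time unit.* Let $A_\varepsilon=\{\min_{[0,1]}h\le\varepsilon\}$. We claim that
$$\mathbb P_\Pi(A_\varepsilon)=\varepsilon^{\beta_1+o(1)}.\tag{21}$$
For $0<b<\beta_1$, the maximal inequality for (19) gives
$$\mathbb P_\Pi(A_\varepsilon)\le\mathbb E_\Pi\min\{1,C_5(\varepsilon e^{\mathcal H})^{\beta_1}\}=O(\varepsilon^b),$$
because $e^{b\mathcal H}$ is $\Pi$-integrable.

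For the lower bound, let $X=\int_0^1dt/(h(1+h))$. Integrating (18) expresses $X$ as a linear combination of $q(1)-q(0)$, $x(1)-x(0)$, $\int_0^1x\,dt$, and $W(1)$. Hence $X$ has moments of all orders. For small $\varepsilon$ and any $l>1$, the form of $\Pi$ and Hölder's inequality give
$$c_5\varepsilon^{\beta_1+1}\le\mathbb E_\Pi\int_0^1\mathbf 1_{\{h\le\varepsilon\}}dt\le2\varepsilon\,\mathbb E_\Pi[X\mathbf 1_{A_\varepsilon}]\le2\varepsilon\|X\|_{L^l}\,\mathbb P_\Pi(A_\varepsilon)^{1-1/l}$$
with $c_5>0$. Since $l$ is arbitrary, (21) follows.

*Long horizons.* Let $T=2^i$ and $\varepsilon=T^{-1/b}$. If $b<\beta_1$, a union bound gives $\mathbb P_\Pi(h_{\min}(T)\le\varepsilon)\le T^{1-\beta_1/b+o(1)}$, which is summable.

If $b>\beta_1$, use unit intervals separated by gaps of length $i^2$. By (20) and the Markov property,
$$\mathbb P_\Pi(h_{\min}(T)>\varepsilon)\le\big(1-\mathbb P_\Pi(A_\varepsilon)\big)^{\lfloor T/(i^2+1)\rfloor}+O\big(Te^{-c_4i^2}\big),$$
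which is summable by (21). The Borel–Cantelli lemma and monotonicity complete the proof. ∎

## 6 Examples

We verify the assumptions analytically for two systems.

**Example 1.** *The quadratic program of [1] near a wall.* Let $\dot x=u+\theta_*$, $h=1-x$, and $V=x^2$, with $0<\theta_*<\theta_{\max}$. Use unit input weight, relaxation penalty $\rho>0$, barrier rate $\alpha(h)=\alpha_0h$ with $\alpha_0>0$, and Lyapunov rate $0<\lambda\le2\theta_{\max}$. The program has the solution
$$k(x,\vartheta)=\min\Big\{\alpha_0(1-x)-\vartheta,\ -\frac{4\rho x\,(2x\vartheta+\lambda x^2)_+}{1+8\rho x^2}\Big\}.$$
As $x\to-\infty$, $k\to+\infty$ uniformly on $\Theta$. Thus (A2) holds on every sufficiently long interval ending at $1$. For $\vartheta=-\theta_{\max}$ we have $\dot x\ge\theta_*$ on the safe set, so the wall is exposed and accessible.

At the wall, $\Delta=\theta_{\max}+\theta_*$ and
$$\nu(z)=\min\Big\{z,\ \theta_*-\frac{4\rho}{1+8\rho}(2\theta_*-2z+\lambda)_+\Big\}.$$
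This function is nondecreasing, and $\nu(\Delta)=\theta_*$. Theorems 3 and 4 give
$$h_{\min}(T)\sim\frac{y(0)}{2\gamma^2\sigma^2\ln T}\qquad\text{almost surely.}$$
The constant does not depend on $\alpha_0$, the usual parameter for tuning the safety margin. As $\Gamma\to\infty$, $y(0)$ tends to $1/\theta_*$. △

**Example 2.** *A robot circling in a disk under unknown drift.* Let $\dot x=u+\theta_*$ in $\mathbb R^2$, with $h=1-\|x\|^2$ and $\|\theta_*\|<\theta_{\max}$. Take $u=\Omega x-\hat\theta$, where $\Omega$ is skew-symmetric, and let $\mathcal D$ be the closed disk. Then $\psi=-2x$, and (A3) holds with equality and $c_\alpha=0$.

In the rotating coordinates $e^{-\Omega t}x$, the estimate can produce every velocity of norm at most $\theta_{\max}-\|\theta_*\|$. Hence every boundary point is exposed and accessible, and (10) holds with $0<K_*<\infty$. If $\theta_*=0$ and $\Gamma=\Gamma_0I$, then $K_*=y(0)$, where $y$ solves (13) with $\nu(z)=z$ and $\Delta=\theta_{\max}$. △

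## 7 Conclusion and Future Work

On a compact operating region, white noise in the derivative measurement does not destroy the safety of the CaCBF loop. Under (A4) and (A5), and when an exposed point exists, the closest approach is asymptotic to $K_*/(\gamma^2\sigma^2\ln T)$. The constant $K_*$ is the least noise energy needed to carry the state through the boundary layer. The integrator of Section 5 shows that the logarithmic rate depends on the parameter projection.

Several questions remain open. The limit (10) comes with no rate of convergence, so finite missions are covered only by Theorem 1 and Corollary 1. We have not determined the law when $\psi$ vanishes at isolated boundary points, when $F$ is rank deficient, or when several barriers meet at a corner. Noise in the measurement of $x$ itself would require a different analysis.
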